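# On Cooperative Multiple Access Channels with Delayed CSI: No Algorithm Approximates the Private Capacity Within Any Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-alphabet memoryless two-user multiple access channel with degraded message sets in which an i.i.d. state is known strictly causally to both encoders. Zaidi and Shamai bounded its capacity region, and suggested that the encoder holding both messages gains little by sending its own description of the state. We first show that this gain can be exponential. On some channels such a description yields a private rate of $k$ bits, while their inner bound, applied to any number of letters, yields at most $3\log k+3$. Our main result concerns the private capacity $C_1$, the largest rate of the individual message, which always lies between $0$ and $\log|\mathcal X_1|$. From any Turing machine and any rational $\epsilon\in(0,1/2)$ we construct a channel with rational probabilities such that $C_1\ge(1-\epsilon)\log|\mathcal X_1|$ if the machine halts, and $C_1\le\epsilon\log|\mathcal X_1|$ otherwise. Hence, if the alphabet sizes are unrestricted, no algorithm approximates $C_1$ within any constant factor. The proof relies on the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick for subgroup tests.

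## I. Introduction

Two encoders send a common message over a state-dependent multiple access channel (MAC), and Encoder 1 also sends an individual message. Both learn each state one channel use late. This delayed channel state information (CSI) cannot increase the sum capacity. It can increase the individual rate, because Encoder 2 can describe past states to the receiver.

Zaidi and Shamai [1] gave single-letter inner and outer bounds for this model that differ only by a Markov chain. They left open what the capacity region is, and whether Encoder 1 should describe the state individually. Their outer bound suggested that an individual description brings little or nothing [1, Remark 2].

We address both questions. Theorem 1 shows that an individual description can matter a great deal. The part of the state that the receiver needs may depend on Encoder 1's past input. Encoder 2 can then offer all the candidates, and a short signal from Encoder 1 can make the channel deliver the right one.

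Theorem 2, the main result, uses this mechanism to show that the capacity cannot be determined even roughly. It is undecidable whether Encoder 1 can transmit at almost the full rate of its input alphabet, or only at an arbitrarily small fraction of that rate. The alphabets depend on the instance and are very large.

### A. Related Work

Lapidoth and Steinberg [2] showed that delayed states help on the MAC with independent messages, and that individual descriptions help there; see also [3]. Single-letter regions are known for the cooperative MAC if Encoder 1 knows the states noncausally [4], or if the encoders' causal CSI is a function of the receiver's CSI [5].

Uncomputability is known for channels with memory [6], and undecidability for network coding [7]. Wydaeghe [8] proved that the capacity of Gaussian relay networks is uncomputable, and found the best order of additive error as the number of nodes grows. That paper also surveys recent uncomputability results for discrete memoryless relay and interference channels. We know of no earlier result that excludes *every* constant factor for the vanishing-error capacity of a classical memoryless channel. Parallel copies of a channel enlarge an additive gap but not a ratio, so a different amplification is needed.

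Our starting point is the theorem behind the refutation of the Aldous–Lyons conjecture [9], [10], [11], which builds on MIP\*=RE [12]. Lemma 3 below is a stability result for colourings of powers of complete graphs, in the line of [13]–[15], and its proof adapts an idea of [16]. Lemma 4 is a variant of the leftover hash lemma [17].

### B. Outline and Notation

Section II gives the model, Section III the results, and Section IV the construction. Section V concludes. Most proofs are in the Appendix.

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\oplus$ is bitwise addition. For a sequence $X$ and a set of times $O$, we write $X[O]$ for its restriction to $O$. A *random function* between finite sets is uniformly distributed over all such functions.

## II. Problem Setup

A channel consists of finite alphabets, a state law $P_S$ and a memoryless law $P_{Y|X_1,X_2,S}$, with rational entries. The states are i.i.d. The messages $W_c$ and $W_1$ have rates $R_c$ and $R_1$. They are uniform, and independent of each other and of the states.

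**Definition 1.** In a code of length $n$, the input $X_{1t}$ is a function of $(W_c,W_1,S^{t-1})$, and $X_{2t}$ is a function of $(W_c,S^{t-1})$. The decoder estimates both messages from $Y^n$. The capacity region $\mathcal C_{\text{s-c}}$ is the closure of the set of rate pairs attainable with vanishing average error probability. The *private capacity* $C_1$ is the largest $R_1$ in $\mathcal C_{\text{s-c}}$.

By fixing the best value of $W_c$, we may take $R_c=0$ when computing $C_1$. Hence $C_1$ is also the largest rate of User 1 in the common-state model with independent messages of [2].

The inner bound of [1, Theorem 3] consists of the pairs with
$$R_1\le I(X_1;Y|V,X_2),\qquad R_c+R_1\le I(V,X_1,X_2;Y)-I(V,X_1,X_2;S)\tag{1}$$
for some law $P_SP_{X_1,X_2}P_{V|S,X_2}P_{Y|X_1,X_2,S}$. We drop its side constraint, which can only enlarge it. Let $R_1^{\text{in}}$ be the supremum, over all $n$, of the private rates per letter obtained by applying (1) to $n$ letters at a time.

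## III. Strictly Causal States at Both Encoders

### A. On the Utility of an Individual Description

**Example 1.** Let $k\ge2$ and $d=k^2$. Encoder 1 sends $X_1=(U,j)\in\{0,1\}^k\times[d]$. Encoder 2 sends a table $\tilde T:[d]\to\{0,1\}^k$. The state consists of independent random functions $h:\mathcal X_1\to[d]$ and $T:[d]\to\{0,1\}^k$. The output is
$$Y=(Y',Y'')=\big(U\oplus T(h(X_1)),\ \tilde T(j)\big).$$

**Theorem 1.** *In Example 1, $C_1\ge k$ and $R_1^{\text{in}}\le3\log k+3$.*

**Proof:** At time $t+1$, Encoder 2 sends the table $T_t$, and Encoder 1 sends new data together with $j=h_t(X_{1t})$. Then $Y'_t\oplus Y''_{t+1}=U_t$, so $C_1\ge k$. The bound on $R_1^{\text{in}}$ is proved in Appendix A. ∎

### B. Inapproximability of the Private Capacity

**Theorem 2.** *There is an algorithm that, given a Turing machine $\mathsf M$ and a rational $\epsilon\in(0,1/2)$, outputs a channel with $\log|\mathcal X_1|\ge1/\epsilon$ such that*

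1. *if $\mathsf M$ halts, then $C_1\ge(1-\epsilon)\log|\mathcal X_1|$;*
2. *if $\mathsf M$ does not halt, then $C_1\le\epsilon\log|\mathcal X_1|$.*

**Proof:** The channel is constructed in Section IV and analysed in Appendix D.

**Corollary 1.** *Over the class of all channels of Section II, the following hold for every $c\ge1$ and $\epsilon\in(0,1/2)$.*

1. *No algorithm always returns a rational number between $C_1/c-c$ and $cC_1+c$.*
2. *Every computable upper bound on $C_1$ is at least $(1-\epsilon)\log|\mathcal X_1|$ on some channel with $C_1\le\epsilon\log|\mathcal X_1|$.*
3. *Every computable lower bound on $C_1$ is at most $\epsilon\log|\mathcal X_1|$ on some channel with $C_1\ge(1-\epsilon)\log|\mathcal X_1|$.*

**Proof:** Apply Theorem 2 with a rational parameter below $\min\{\epsilon/2,1/(4c^2)\}$. If a statement failed, the algorithm in question would separate the two cases and so decide the halting problem. ∎

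*Remark 1.* Theorem 2 holds for every fixed delay of at least one channel use. A longer delay cannot increase $C_1$, and interleaving adapts the coding scheme.

## IV. Construction of the Channel

### A. Rule Systems

We use the following result of [9, Theorem 7.3] and [10]; see also [11, Theorem 8] and the paragraph after it.

**Fact.** *From $\mathsf M$ one can compute a finitely generated free group, a finite set $\mathcal W$ of its elements, a nonempty family $\mathcal P$ of subsets of $\mathcal W$, and a rational $\gamma_0>0$, with the following property. Say that a point $x$ of a finite action of the group passes if $\{w\in\mathcal W:wx=x\}\in\mathcal P$. If $\mathsf M$ halts, all points of some nonempty finite action pass. Otherwise at least a fraction $\gamma_0$ of the points fail in every finite action.*

This form is obtained by imposing all challenges of the subgroup test at once. To make $\mathcal P$ nonempty, add the identity to $\mathcal W$ and to each member of $\mathcal P$, and then add $\emptyset$ to $\mathcal P$.

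**Definition 2.** A *rule system* consists of:

- a nonempty finite set $\Omega$ of *arrows* with lags $\lambda(u)\in\{1,2\}$, and an extra symbol $0$ with $\lambda(0)=0$;
- a finite set of *rules*, each carrying a triple $(u_1,u_2,u_3)\in\Omega\times(\Omega\cup\{0\})\times\Omega$ with $\lambda(u_3)=\lambda(u_1)+\lambda(u_2)$;
- a nonempty finite set $\mathcal K$ of *tiles*, each of which *offers* a set of rules and *claims* a set of rules, all these sets having the same size.

A *configuration* on a nonempty finite set $I$ assigns a tile to each point and a permutation $\pi_u$ of $I$ to each arrow. We put $\pi_0=\mathrm{id}$. A point $i$ is *valid* if every rule claimed at $i$ is offered at $\pi_{u_1}(i)$ and satisfies $\pi_{u_3}(i)=\pi_{u_2}\pi_{u_1}(i)$.

**Lemma 1.** *From $\mathsf M$ one can compute a rule system and a rational $\gamma>0$ with the following property. If $\mathsf M$ halts, some configuration has only valid points. Otherwise every configuration has at least a fraction $\gamma$ of invalid points.*

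**Proof:** See Appendix B.

### B. Cells

Fix this rule system. The set $\mathcal B$ of *sorts* contains one element $o$, and two elements $r',r''$ for each rule $r$. A *pin* is a pair $(\beta,u)\in\mathcal B\times(\Omega\cup\{0\})$. It is *fresh* if $u=0$, and is a *wire* otherwise. Fresh pins will play the role of $h(X_1)$ in Example 1, and wires the role of $j$.

Number the wires from $0$ to $|\mathcal B||\Omega|-1$, and give wire number $j$ the weight
$$\nu=(|\Omega|+1)^{|\mathcal B||\Omega|}+(|\Omega|+1)^j.\tag{2}$$
A *link* has an arrow and two lists of pins, called its *lock* and its *key*. The links are as follows.

| Kind | How many | Lock | Key | Arrow |
|---|---|---|---|---|
| I | $\nu(\beta,u)$ for each wire $(\beta,u)$ | $(\beta,0)$ | $(\beta,u)$ | $u$ |
| II | one for each wire $(\beta,u)$ with $\beta\ne o$ | $(o,0),(\beta,0)$ | $(o,u),(\beta,u)$ | $u$ |
| III | one for each rule $r$ | $(r',0),(r'',u_2)$ | $(r',u_1),(r'',u_3)$ | $u_1$ |

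A *cell* has a tile and its own copy of every pin. It has the locks and keys of all links of kinds I and II, the locks of the rules that its tile offers, and the keys of the rules that its tile claims. So every cell has $D$ locks and $D$ keys, for a constant $D$. It also has equally many two-pin locks and two-pin keys.

Let $I$ be a finite set of cells with fixed tiles, whose pins take random values in $[m]$. Let $\mathcal V=\mathcal B\times I$, and let $G=(G_v)_{v\in\mathcal V}$ be the values of the fresh pins. Consider $m$ jointly distributed copies of all the pin values, each copy having the given law. For each lock, count the distinct values that it takes in the $m$ copies. Let $N_{\text{lock}}$ be the sum of these counts, and define $N_{\text{key}}$ likewise. Put
$$\begin{aligned}e_1&=|\mathcal V|\log m-H(G),\\ e_2&=\textstyle\sum_{v\in\mathcal V}\big[\log m-H(G_v\mid\text{wires of the cell of }v)\big],\\ e_3&=\tfrac1m\max\mathbb E[N_{\text{lock}}-N_{\text{key}}],\end{aligned}\tag{3}$$
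where the maximum is over all couplings of the copies. Identical copies show that $e_3\ge0$.

**Lemma 2.** *From the rule system and $\gamma$ one can compute a rational $\epsilon_0\in(0,1/16]$ such that, if $\mathsf M$ does not halt and $m\ge1/\epsilon_0$, then always $\max\{e_1,e_2,e_3\}\ge\epsilon_0|I|$.*

**Proof:** See Appendix C. It is essential that $\epsilon_0$ does not depend on $m$.

### C. The Layered Channel

Put $\alpha=D/(D+\epsilon_0)$, and choose $L$ with $\alpha^L\le\epsilon/4$. Set $q_L=0$. For $l=L,\dots,1$ choose integers
$$p_l\ge\max\Big\{\frac1{\epsilon_0},\frac{4L(q_l+10)}{\epsilon}\Big\},\quad m_l=\prod_{j=l}^L(1+p_jD),\quad q_{l-1}\ge q_l+2+p_l|\mathcal B|(|\Omega|+2)\log m_l.\tag{4}$$
Then choose an integer $k$ with
$$k\ge2(q_0+2L)/\epsilon,\qquad k\ge2(m_lq_0+p_l\log|\mathcal K|)\ \text{ for all }l.\tag{5}$$
Let $b_0=k$ and $b_l=(1+p_lD)b_{l-1}$. Note that $b_L=m_lb_{l-1}$.

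The channel has $L$ layers. Layer $l$ has $p_l$ cells, its pins take values in $[m_l]$, and its tables have entries in $\{0,1\}^{b_{l-1}}$.

- **Encoder 1** sends $U\in\{0,1\}^k$ and the values of all wires of all cells.
- **Encoder 2** sends a tile for each cell and, for each key of that cell, a table indexed by the values of the key.
- **The state** contains, for each cell and link, a random table indexed by the values of the lock. For each layer it also contains a random function $h_l$ on $\mathcal X_1$. The vector of fresh pins of that layer is $h_l(X_1)$. All these components are independent.

Let $Z_l$ list the entries of the state tables addressed by the locks of layer $l$. Let $A_l$ list the entries of Encoder 2's tables addressed by the keys of layer $l$. Each has $p_lDb_{l-1}$ bits.

At each use the channel also draws independent random functions $g_l$, called *pads*, from the alphabet of $Z_l$ to $\{0,1\}^{b_{l-1}}$. They are channel noise and are not part of the state. The output $Y$ is given by
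$$Y_0=U,\qquad Y_l=\big(A_l,\ Y_{l-1}\oplus g_l(Z_l)\big),\qquad Y=(Y_L,g_1,\dots,g_L).\tag{6}$$

*Remark 2.* To remove layer $l$ at some time, the receiver must learn $Z_l$ for that time. The inner layers are too short to supply it. The outer layers are long, but have too few cells to select the required entries. So $Z_l$ must come from the words $A_l$, at the times at which the outer layers have been removed. Lemma 2 shows that, if $\mathsf M$ does not halt, a fixed fraction of those times is lost. The losses of the $L$ layers multiply.

## V. Concluding Remarks

With delayed CSI at both encoders, the sum capacity has an elementary formula [1, Proposition 3], yet the other end of the capacity region cannot be approximated within any factor. The theorem does not cover any fixed alphabet size, or the Gaussian channel.

It also does not cover causal states. We note that the formula stated for that case in [1, Theorem 7] is not an outer bound in general. Let $S$ be a fair bit and $Y=(Y',Y'')$. Let $Y'$ equal the bit $X_1$ if $S=0$, and be fair noise otherwise. Let $Y''$ be $X_2\in\{0,1\}^2$, erased independently with probability $1/2$. Encoder 2 can convey the past states, so $C_1\ge1/2$. In that formula, $I(U;Y|V)$ is at most $1/2$ when $Y''$ is received. It is at most the capacity of a binary symmetric channel with crossover $1/4$ when $Y''$ is erased. The average is below $0.35$.

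## Appendix

### A. Proof of Theorem 1

Consider a pair satisfying (1) for $n$ letters. All variables now denote $n$-tuples. The second bound in (1) is nonnegative, so
$$I(V;S|X_2)=I(V,X_1,X_2;S)\le H(Y)\le2nk.$$

Let $\mathbf X$ consist of $k$ copies of $X_1$ that, given $X_2$, are independent of each other and of $(S,V)$. Let $\mathbf Y$ be the corresponding copies of $Y'$, all formed with the same state. Then
$$k\,I(X_1;Y'|V,X_2)\le I(\mathbf X;\mathbf Y|V,X_2)\le I(\mathbf X;\mathbf Y|X_2)+I(V;S|X_2).$$
The first step uses the conditional independence of the copies. The second uses $I(V;\mathbf X,\mathbf Y|X_2)\le I(V;\mathbf X,S|X_2)=I(V;S|X_2)$.

The channel from $\mathbf X$ to $\mathbf Y$ is memoryless. In one use, the equality pattern of its $k$ inputs has at most $k\log k$ bits of entropy. Given a pattern with $r$ distinct inputs, the output has entropy at most $kr$. Given the inputs themselves, $h$ takes on average at least $r-\binom k2/d\ge r-1/2$ distinct values on them, so the output has entropy at least $k(r-1/2)$. Hence $I(\mathbf X;\mathbf Y|X_2)\le n(k\log k+k/2)$.

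Since $H(Y''|X_2)\le n\log d$, we obtain $I(X_1;Y|V,X_2)\le n(3\log k+5/2)$. ∎

### B. Proof of Lemma 1

Let $\Sigma$ be a finite set of reduced words, closed under subwords, that contains $\mathcal W$, the identity $e$, and the generators and their inverses. For each $w\in\Sigma$ take an arrow $[w]$ of lag 1 and an arrow $[[w]]$ of lag 2. The rules are:

- a *product rule* with triple $([w],[v],[[vw]])$ whenever $v,w,vw\in\Sigma$;
- rules $r_{w,c}$ and $s_{w,c}$ for $w\in\mathcal W$ and $c\in\{0,1,2,*\}$.

The triple of $s_{w,c}$ is $([w],0,[w])$. The triple of $r_{w,c}$ is $([e],0,[e])$ if $c\ne*$, and $([e],0,[w])$ if $c=*$.

A tile is a triple of maps $f,f_1,f_2:\mathcal W\to\{0,1,2,*\}$ with two properties. First, $\{w:f_1(w)=*\}\in\mathcal P$. Second, for each $w$, the values $f_1(w),f_2(w)$ are either both $*$ or distinct elements of $\{0,1,2\}$. The tile offers and claims all product rules. For each $w\in\mathcal W$ it also offers $r_{w,f(w)}$ and $s_{w,f(w)}$, and claims $r_{w,f_1(w)}$ and $s_{w,f_2(w)}$.

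Suppose all points of an action pass. Let both $[w]$ and $[[w]]$ act as $w$. Put $f^x(w)=*$ at the fixed points $x$ of $w$, and let $x\mapsto f^x(w)$ properly 3-colour the other cycles of $w$. Give $x$ the tile with $f=f_1=f^x$ and $f_2(w)=f^{wx}(w)$. Then every point is valid.

Conversely, suppose that a fraction $\delta$ of the points of a configuration is invalid. Put $\rho_w=\pi_{[e]}^{-1}\pi_{[w]}$, and let $i$ be valid. If $f_1(w)=*$ at $i$, then $\rho_w(i)=i$. Otherwise $\pi_{[e]}(i)$ and $\pi_{[w]}(i)$ carry different values of $f(w)$, so $\rho_w(i)\ne i$. Thus $\{w\in\mathcal W:\rho_w(i)=i\}\in\mathcal P$.

By the product rules, each of the identities $\pi_{[v]}\pi_{[e]}=\pi_{[e]}\pi_{[v]}$ and $\pi_{[v]}\pi_{[w]}=\pi_{[e]}\pi_{[vw]}$ fails on a fraction at most $2\delta$ of the points. Hamming distance between permutations is bi-invariant, so $\rho_v\rho_w=\rho_{vw}$ fails on a fraction at most $4\delta$.

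Let each generator $a$ act as $\rho_a$. Since $\rho_e=\mathrm{id}$, induction shows that a word $w\in\Sigma$ acts as $\rho_w$ outside a fraction $8|w|\delta$ of the points. So at most a fraction $(1+8\sum_{w\in\mathcal W}|w|)\delta$ of the points fail. Take $\gamma=\gamma_0/(1+8\sum_{w\in\mathcal W}|w|)$. ∎

### C. Proof of Lemma 2

A *random line* in $[m]^{\mathcal V}$ is a tuple $(\Gamma^1,\dots,\Gamma^m)$ in which the sequences $(\Gamma_v^1,\dots,\Gamma_v^m)$, $v\in\mathcal V$, are independent uniform permutations of $[m]$.

**Lemma 3.** *Let $m\ge16$. Let $z\in[m]$ be the output of a Markov kernel whose input $\Gamma$ is uniform on $[m]^{\mathcal V}$. Apply the kernel independently to the points of a random line. Suppose that the outputs $z^1,\dots,z^m$ take $(1-\delta)m$ distinct values on average. Then, for some $v\in\mathcal V$ and some permutation $\tau$ of $[m]$,*
$$\Pr\{z\ne\tau(\Gamma_v)\}=O(\sqrt\eta),\qquad\eta=\delta+1/m,$$
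*with an absolute implied constant.*

**Proof:** We may assume $\delta\le1/6$. For a vector-valued function $F$, let $w_d(F)$ be the squared norm of its degree-$d$ part in the Efron–Stein decomposition [19, Section 8.3]. Resampling a coordinate among its other $m-1$ values multiplies a mean-zero function of it by $-1/(m-1)$ in expectation. Hence
$$\mathbb E\langle F(\Gamma^1),F(\Gamma^2)\rangle=\sum_d\Big(\frac{-1}{m-1}\Big)^dw_d(F).\tag{C-1}$$

*1) The output is nearly of degree one.* Given $\Gamma^1=x$, let $N$ count the indices $j\ge2$ with $z^j=c$, and let $q(x,c)$ be its mean. The remaining points form a random line over alphabets of size $m-1$. By (C-1) for that size, two of the indicators in $N$ have covariance at most $q/((m-1)(m-2)^2)$. So $\mathrm{Var}\,N\le2q$, and the second moment method gives
$$\Pr\{N\ge1\}\ge q/(q+2)\ge\min\{q,1\}/3.$$
The value $z^1$ is repeated on the line with probability at most $2\delta$. Therefore $\mathbb E\min\{q(\Gamma,z),1\}\le6\delta$.

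Let $\mathbf e_z\in\mathbb R^m$ be the basis vector indexed by $z$. Put $\mathbf e'=\mathbf e_z1\{q(\Gamma,z)\le1\}$ and $F=\mathbb E[\mathbf e'|\Gamma]$. The left side of (C-1) is then at most $6\delta/(m-1)$. Also $w_0(F)\ge(1-6\delta)^2/m$ and $\sum_dw_d(F)\le1$. Thus
$$w_1(F)\ge(m-1)w_0(F)-6\delta-(m-1)^{-2}\ge1-O(\eta).$$
So $\mathbf e'$, and hence $\mathbf e_z$, is within mean square distance $O(\eta)$ of the space of pure degree-one functions.

The projection of $\mathbf e_z$ on that space is $\sum_vF_v$, where $F_v=\mathbb E[\mathbf e_z|\Gamma_v]-\mu$ and $\mu=\mathbb E\mathbf e_z$. With $M_v=\mathbb E[F_vF_v^{\mathsf T}]$, we get
$$\mathbb E\Big\|\mathbf e_z-\sum_vF_v\Big\|^2=O(\eta),\qquad\|\mu\|^2=O(\eta),\qquad1-O(\eta)\le\sum_v\mathrm{tr}\,M_v\le1.\tag{C-2}$$

*2) One coordinate dominates.* Fix $\chi\in\{\pm1\}^m$. The variables $X_v=\langle\chi,F_v\rangle$ are independent, centred and bounded by 2. Their variances $\sigma_v^2=\chi^{\mathsf T}M_v\chi$ sum to at most 1. Put $X=\sum_vX_v$ and $R=X^2-\sum_vX_v^2$. Since $\mathbb ER=0$ and $\chi_z^2=1$,
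$$2\sum_{u\ne v}\sigma_u^2\sigma_v^2=\mathbb E[X^2R]=\mathbb E[(X-\chi_z)(X+\chi_z)R]=O(\|X-\chi_z\|_2).$$
The last step is Cauchy–Schwarz. It uses that, by Bernstein's inequality, each fixed moment of $X$ and of $\sum_vX_v^2$ is bounded by an absolute constant.

Now average over uniform $\chi$. By (C-2), the right side becomes $O(\sqrt\eta)$. On the left,
$$\mathbb E_\chi[\sigma_u^2\sigma_v^2]=\mathrm{tr}\,M_u\,\mathrm{tr}\,M_v+2\,\mathrm{tr}(M_uM_v)-2\sum_c(M_u)_{cc}(M_v)_{cc}.$$
The middle term is nonnegative, and $\sum_v(M_v)_{cc}\le\mu_c$. Hence $\sum_{u\ne v}\mathrm{tr}\,M_u\,\mathrm{tr}\,M_v=O(\sqrt\eta)$. By (C-2), some $v$ has $\mathrm{tr}\,M_v\ge1-O(\sqrt\eta)$.

Since $\mathbb E\max_c\Pr\{z=c|\Gamma_v\}\ge\mathrm{tr}\,M_v$, some map $\tau$ satisfies the claimed bound. The number of distinct outputs on a line is at most $|\tau([m])|$ plus the number of errors. So $|\tau([m])|\ge m(1-O(\sqrt\eta))$, and changing $O(m\sqrt\eta)$ values makes $\tau$ a permutation. ∎

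We turn to Lemma 2. Suppose that $I\ne\emptyset$, $e_1,e_2,e_3\le\epsilon_0|I|$ and $m\ge1/\epsilon_0\ge16$. Put $\zeta=\epsilon_0^{1/4}|I|$. The implied constants below are computable from the rule system, and "few" means $O(\zeta)$. We construct a configuration on $I$ with few invalid points. For a sufficiently small computable $\epsilon_0$, this contradicts Lemma 1.

*Step 1: Each wire copies a fresh pin.* Marton's inequality [18] states that a law on $N$ coordinates, at divergence $e$ from a product law, can be coupled to it with expected Hamming distance at most $\sqrt{Ne}$. So we can couple $G$ to a uniform $\Gamma\in[m]^{\mathcal V}$ at expected distance $O(\sqrt{\epsilon_0}|I|)$. We then regard all the pins as the output of a kernel with input $\Gamma$.

Apply this kernel independently along a random line. Every lock contains a fresh pin, so $\mathbb EN_{\text{lock}}\ge m|I|(D-O(\sqrt{\epsilon_0}))$. By the bound on $e_3$, the same holds for $\mathbb EN_{\text{key}}$. No key takes more than $m$ values, and each wire is a key by itself.

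Lemma 3 and concavity therefore give each wire $z$ a *target* $v(z)\in\mathcal V$ and a permutation $\tau_z$ with
$$\sum_z\Pr\{z\ne\tau_z(\Gamma_{v(z)})\}=O(\zeta).\tag{C-3}$$
Let each fresh pin be its own target, with $\tau_z$ the identity. Then (C-3) holds with the sum over all pins. The *support* of a lock or key is the set of targets of its pins.

Given $\mathcal T\subseteq\mathcal V$, take $m$ copies of $\Gamma$ that form a random line on $\mathcal T$ and agree outside $\mathcal T$. Up to the errors counted in (C-3), a lock or key takes $m$ values if its support meets $\mathcal T$, and one value otherwise. The bound on $e_3$ gives, for every $\mathcal T$,
$$\#\{\text{locks meeting }\mathcal T\}\le\#\{\text{keys meeting }\mathcal T\}+O(\zeta).\tag{C-4}$$

*Step 2: Two exceptional cases are rare.* Consider the wires whose target lies in their own cell. By (C-3), all but few of them equal $\tau_z(G_{v(z)})$ with probability at least $1/2$. By Fano's inequality, the target of such a wire contributes at least $\frac12\log m-1\ge1$ to $e_2$. A cell has boundedly many wires, so few wires have a target in their own cell.

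Next, let $\mathcal H$ be the set of targets of at least $2D$ wires. Let $w$ be the number of wires with target in $\mathcal H$. At most $D|\mathcal H|$ locks, and at least $w$ keys, have support inside $\mathcal H$. Applying (C-4) to $\mathcal V\setminus\mathcal H$ gives $w\le D|\mathcal H|+O(\zeta)\le w/2+O(\zeta)$. So $w=O(\zeta)$.

Discard the few two-pin locks that contain a wire of either exceptional kind. The supports of the others are the edges of a graph on $\mathcal V$ of maximum degree at most $2D^2$.

*Step 3: Two-pin locks and keys match.* For an edge $e$, let $a(e)$ count the retained locks with support $e$, and let $a'(e)$ count the keys with support $e$. Split the edges with $a(e)>a'(e)$ into at most $4D^2$ matchings.

For one such matching $\mathcal M$, form $\mathcal T$ by taking one random endpoint of each edge of $\mathcal M$, and each other vertex with probability $1/2$, all independently. A one-point support meets $\mathcal T$ with probability $1/2$. An edge of $\mathcal M$ always meets it. Any other two-point support meets it with probability $3/4$. Averaging (C-4) gives $\sum_{e\in\mathcal M}(a(e)-a'(e))=O(\zeta)$.

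Sum over the matchings. There are equally many two-pin locks and two-pin keys. So, with few exceptions, they can be paired off with equal supports.

*Step 4: The targets form permutations.* Cancel these pairs in (C-4). Take for $\mathcal T$ the vertices that support more one-pin locks than one-pin keys. The totals of one-pin locks and keys are equal, so all but few vertices $v=(\beta,j)$ satisfy
$$\sum_{\text{wires }z:\ v(z)=v}\nu(z)=\sum_{u\in\Omega}\nu(\beta,u).$$
By (2), the left side has at most $|\Omega|$ terms. Comparing digits in base $|\Omega|+1$ shows that $v$ is the target of exactly one wire named $(\beta,u)$ for each $u$.

Hence there are permutations $\pi_{\beta,u}$ of $I$ such that, in all but few cells $i$, every wire $(\beta,u)$ has target $(\beta,\pi_{\beta,u}(i))$. Call these cells *regular*.

*Step 5: The rules hold.* Call a regular cell *good* if all its two-pin keys are paired with locks of regular cells. All but few cells are good. In a regular cell $j$, a lock whose support has sorts $o$ and $\beta$ has support $\{(o,j),(\beta,j)\}$. So the keys of kind II give $\pi_{\beta,u}(i)=\pi_{o,u}(i)$ at every good cell $i$. Put $\pi_u=\pi_{o,u}$.

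All but few cells $i$ are good and have all their two-pin keys paired with locks of good cells. Let such a cell claim a rule $r$. The corresponding key has support $\{(r',\pi_{u_1}(i)),(r'',\pi_{u_3}(i))\}$. The sorts show that its partner is the lock of $r$ in a cell $j$ that offers $r$. That lock has support $\{(r',j),(r'',\pi_{u_2}(j))\}$. Thus $j=\pi_{u_1}(i)$ and $\pi_{u_3}(i)=\pi_{u_2}(j)$. So $i$ is valid. ∎

### D. Proof of Theorem 2

By (4) and (5), $1/\epsilon\le k\le\log|\mathcal X_1|\le k+q_0\le(1+\epsilon/2)k$. It therefore suffices to show that $C_1\ge k$ if $\mathsf M$ halts, and that $C_1\le\epsilon k$ otherwise.

#### 1) Direct Part

Take a configuration on a set $I$ with only valid points. Use $N$ blocks of length $|I|$, and label the times of block $j$ by $(x,j)$, $x\in I$. Encoder 1 sends $k$ new message bits in $U$ at every time. Each cell of each layer is operated separately, as follows, at time $(x,j)$.

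- Encoder 1 sets wire $(\beta,u)$ to the value of the fresh pin $(\beta,0)$ at time $(\pi_u(x),j-\lambda(u))$.
- Encoder 2 sends the tile of $x$. For the key of a link with arrow $u$, it sends the state table of that link from time $(\pi_u(x),j-\lambda(u))$.

A fixed default value is used for nonpositive block indices. Both encoders are strictly causal.

By validity, a key with arrow $u$ at time $(x,j)$ has a lock of the same link at time $(\pi_u(x),j-\lambda(u))$, and the two have the same value. For kind III this uses $\pi_{u_3}(x)=\pi_{u_2}\pi_{u_1}(x)$ and $\lambda(u_3)=\lambda(u_1)+\lambda(u_2)$. This map from the keys of the configuration to its locks is injective, hence bijective.

So the words $A_l$ of the first $N'$ blocks contain the words $Z_l$ of the first $N'-2$ blocks. The receiver removes the layers in (6) one by one, and recovers $U$ in the first $N-2L$ blocks without error. Letting $N\to\infty$ gives $C_1\ge k$.

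#### 2) Converse Part

The next lemma splits the times into those at which the argument of a pad is essentially known, and those at which the pad is essentially uniform.

**Lemma 4.** *Let $K$ and $Z=(Z(1),\dots,Z(n))$ be finite random variables, and let $O^*\subseteq[n]$ be a function of $K$. Let $g=(g^1,\dots,g^n)$ be independent random functions into $\{0,1\}^b$, independent of $(K,Z)$. Then there is a set $O'\subseteq O^*$, a function of $(K,Z)$, such that, with $O''=O^*\setminus O'$,*
$$H(Z[O']\mid K,O')\le bn,\qquad H\big((g^t(Z(t)))_{t\in O''}\mid K,O',Z[O'],g\big)\ge b\,\mathbb E|O''|-2n.$$

**Proof:** Condition on $K$. For $E\subseteq O^*$ put $\varphi(E,z)=\Pr\{Z[E]=z[E]\}\,2^{-b|O^*\setminus E|}$. Let $O'(z)$ be a set $E$ that maximizes $\varphi(E,z)$, and put $\iota(z)=-\log\Pr\{Z[E]=z[E]\}$ for that $E$.

Comparison with $E=\emptyset$ gives $\iota\le bn$. Gibbs' inequality gives $H(Z[O']|O')\le\mathbb E\iota$. This proves the first claim.

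Fix $z$, and let $\tilde Z$ be an independent copy of $Z$. Consider the event that $\tilde Z$ agrees with $z$ on $O'(z)$ and has the same pad values on $O''(z)$. Split it according to the subset of $O^*$ on which $\tilde Z$ and $z$ agree. Its probability over $\tilde Z$ and $g$ is then at most $\sum_{E\supseteq O'(z)}\varphi(E,z)\le2^n\varphi(O'(z),z)$. Jensen's inequality gives
$$H\big(O',Z[O'],(g^t(Z(t)))_{t\in O''}\mid g\big)\ge\mathbb E\iota+b\,\mathbb E|O''|-n.$$
Subtracting $H(O',Z[O'])\le n+\mathbb E\iota$ proves the second claim. ∎

Suppose that $\mathsf M$ does not halt. Fix a code of length $n$ with $R_c=0$. Write $W=W_1$, and let $\mathbf g$ collect all the pads. Call $U,A_1,Z_1,\dots,A_L,Z_L$ the *clear words*. They are functions of $(W,S^n)$, and they total at most $2b_L$ bits per time.

For $l=L,\dots,0$ we construct a set $O_l\subseteq[n]$ and variables $Q_l,J_l$, all functions of $(W,S^n)$, such that:

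- **(P1)** $H(Q_l)\le q_ln$, and $Q_l$ determines $O_l$.
- **(P2)** $J_l$ is a list of clear words, at positions determined by $Q_l$, and is a function of $(S^n,Q_l)$.

Put $\Phi_l=I(W;Q_l,J_l,Y_l[O_l]\mid\mathbf g)$. We start with $O_L=[n]$ and empty $Q_L,J_L$, so that $\Phi_L=I(W;Y^n)$. We will prove
$$\Phi_l\le\Phi_{l-1}+2n,\qquad\mathbb E|O_{l-1}|\le\alpha\,\mathbb E|O_l|+\frac{\epsilon n}{4L}.\tag{D-1}$$

These inequalities suffice. The second gives $\mathbb E|O_0|\le\epsilon n/2$. Since $W$ is independent of $S^n$, (P1) and (P2) give
$$\Phi_0\le H(Q_0,J_0,U[O_0]\mid S^n)\le q_0n+k\,\mathbb E|O_0|.$$
Hence $I(W;Y^n)\le n(q_0+2L+\epsilon k/2)\le\epsilon kn$, and Fano's inequality gives $C_1\le\epsilon k$.

For the inductive step, write $p,m,q,O,A,Z$ for $p_l,m_l,q_l,O_l,A_l,Z_l$, and put $b=b_{l-1}$. Let $\xi_t$ and $G_t$ be the wires and the fresh pins of layer $l$ at time $t$, and let $\Lambda_t=(\xi_t,G_t)$. The variable $G_t$ has $M=m^{p|\mathcal B|}$ possible values.

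*Step 1: Construction.* We first set aside the times at which Encoder 1's input is too predictable to make $G_t$ random. Define $B\subseteq[n]$ recursively. Put $F_t=(S^{t-1},\Lambda^{t-1},\xi_t,B\cap[t-1])$. Let $t\in B$ if the realized value of $X_{1t}$ has conditional probability greater than $1/M$ given $F_t$. For each value of $F_t$ there are fewer than $M$ such inputs.

Let $P$ list the words $U$ and $A_j,Z_j$ with $j<l$, at all times. It has at most $2bn$ bits. Apply Lemma 4 to the pads of layer $l$, with $O^*=O\setminus B$ and
$$K=(W,Q_l,J_l,A[O],B,Z[B],P).$$
Set $O_{l-1}=O'$ and $Q=(Q_l,B,O')$. Removing $P$ from the conditioning gives
$$H(Z[O']\mid W,Q,J_l,A[O],Z[B])\le3bn.\tag{D-2}$$

Let $Q_{l-1}$ consist of $Q$, of $\Lambda^n$ and, for each $t\in B$, of the rank of $X_{1t}$ among the likely inputs. Then (P1) follows from (4).

Form $J_{l-1}$ by adding to $J_l$ the words $A,Z$ at all times, and all clear words at the times in $B$. The pair $(S^n,Q_{l-1})$ determines $X_2^n$, $\Lambda^n$ and $X_1[B]$. So (P2) holds.

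*Step 2: Removing the layer.* Put
$$R=(Q,J_l,A[O],Z[B\cup O'],Y_{l-1}[B\cup O']),\qquad R'=(Y_{l-1}\oplus g_l(Z))[O''].$$
Given $\mathbf g$, the pair $(R,R')$ determines $(Q_l,J_l,Y_l[O])$. Also, $R$ is a function of $\mathbf g$ and $(Q_{l-1},J_{l-1},Y_{l-1}[O'])$. Thus
$$\Phi_l-\Phi_{l-1}\le I(W;R'\mid R,\mathbf g)\le b\,\mathbb E|O''|-H(R'\mid K,O',Z[O'],\mathbf g)\le2n.$$
The last two steps use Lemma 4 and the fact that $(K,O',Z[O'],\mathbf g)$ determines $W$, $R$ and the whole sequence $Y_{l-1}$. This is the first inequality in (D-1).

For the second, condition on $\Theta=(S^n,Q)$. This fixes $O$, $O'$, $B$, $J_l$ and all the tiles. Let $I$ be the set of the $p|O'|$ cells of layer $l$ at the times in $O'$. Let $e_1,e_2,e_3$ be the quantities (3) for the conditional law of their pins. They are functions of $\Theta$.

*Step 3: The fresh pins are nearly uniform.* Fix a value of $F_t$, and let $a>0$ be the conditional probability that $t\notin B$. Given also $t\notin B$, each value of $X_{1t}$ has probability at most $1/(aM)$. Moreover $X_{1t}$ is then independent of $S_t,\dots,S_n$.

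So the collision probability of $G_t=h_l(X_{1t})$, averaged over $h_l$, is at most $2/(aM)$. By Jensen's inequality, the entropy of $G_t$ given these states falls short of $\log M$ by at most $\log(2/a)$. After weighting by $a$, the shortfall is at most $a\log(2/a)\le2$.

Conditioning further on $Q$ adds, over all times, at most
$$\sum_tI(G_t;Q\mid S^n,\Lambda^{t-1},\xi_t,B\cap[t])\le H(Q)\le(q+2)n,$$
by the chain rule. Shortfalls are nonnegative, and $O'\cap B=\emptyset$. Hence
$$e_0(\theta)=\sum_{t\in O'}\big[\log M-H(G_t\mid\Lambda^{t-1},\xi_t,\Theta=\theta)\big]\quad\text{satisfies}\quad\mathbb Ee_0\le(q+4)n.\tag{D-3}$$
The chain rule and subadditivity give $e_1\le e_0$ and $e_2\le e_0$.

*Step 4: Counting table entries.* For each value of $\Theta$, draw $m$ copies of the pins of $I$ from a coupling that attains $e_3$. Then draw messages $\mathbf W=(W^1,\dots,W^m)$ independently, each $W^j$ from the law of $W$ given $\Theta$ and the $j$th copy. Each $(W^j,\Theta)$ has the law of $(W,\Theta)$, so (D-2) holds in every copy.

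Let $\Pi$ consist of $Q$, the tiles of layer $l$, and the pins of layer $l$ in all copies at all times. By (4) and (5),
$$H(\Pi)\le n(mq_0+p\log|\mathcal K|)\le bn/2.$$
The $W^j$ are independent given $(S^n,\Pi)$, and each is independent of $S^n$. Therefore
$$I(\mathbf W,\Pi;S^n)\le H(\Pi)+\sum_jI(W^j;S^n,\Pi)\le(m+1)H(\Pi)\le mbn.$$
Also $H(J_l|\Pi)\le2b_Ln=2mbn$. So $(\mathbf W,\Pi,J_l)$ carries at most $3mbn$ bits of information about the state tables of layer $l$. The entries of those tables are independent uniform $b$-bit words.

The locks of $I$ address $N_{\text{lock}}$ of these entries, at positions determined by $\Pi$. Given $(\mathbf W,\Pi,J_l)$ and all the other entries, the addressed entries therefore have entropy at least
$$b\,\mathbb EN_{\text{lock}}-3mbn.$$

On the other hand, this conditioning determines $Z[B]$ in every copy. The words $A[O]$ of all the copies consist of at most $N_{\text{key}}+mpD|O\setminus O'|$ distinct entries of Encoder 2's tables. Applying (D-2) to each copy shows that the same entropy is at most
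$$b\,\mathbb EN_{\text{key}}+bmpD\,\mathbb E|O\setminus O'|+3mbn.$$
Comparing the two bounds gives
$$\mathbb Ee_3\le6n+pD\,\mathbb E|O\setminus O'|.\tag{D-4}$$

*Step 5: The loss in one layer.* Since $m\ge p\ge1/\epsilon_0$, Lemma 2 gives $\epsilon_0p|O'|\le e_0+e_3$ for every value of $\Theta$. By (D-3) and (D-4),
$$\epsilon_0p\,\mathbb E|O'|\le(q+10)n+pD\,(\mathbb E|O|-\mathbb E|O'|).$$
Thus $\mathbb E|O'|\le\alpha\,\mathbb E|O|+(q+10)n/p$. By (4), this gives the second inequality in (D-1). ∎
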